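\documentclass[a4paper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Frame length versus delay spread in multi-hop\\
control networks: a sharp complexity threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Multi-hop Control Network, control data travel along redundant paths under a periodic scheduling. The frame length fixes the sampling time. The delay spread, namely the difference between the largest and the smallest path delay, bounds the number of zeros that the network adds to the loop. We ask how well an efficient algorithm can trade one against the other. We assume that an acyclic routing is given, that each link is used once per frame, and that simultaneous transmissions are unrestricted. Let $2\le\Pi\le\Pi'$ and $k\le k'$, and suppose that the network admits a scheduling with frame length $\Pi$ and spread at most $k$. We prove that one with frame length $\Pi'$ and spread at most $k'$ can be found in polynomial time if $\Pi'/\Pi\ge 1+k/(2k'+2)$, and that finding one is NP-hard for every smaller ratio. If each node must serve all its outgoing links in one slot, the threshold is $1+k/(k'+1)$. If we bound the number of distinct delays instead of their spread, the shortest frame is computable in polynomial time for one delay, but already for two delays it is NP-hard to approximate within $n^{1-\varepsilon}$ on $n$ links.
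\end{abstract}

\section{Introduction}\label{secIntro}

A Multi-hop Control Network (MCN) closes a feedback loop through wireless relays that transmit in assigned slots of a periodic frame \cite{Alur}. To tolerate link failures, the same data are sent along several paths and merged by linear combination. The network then behaves as a finite impulse response filter, sampled once per frame, whose taps are located at the delays of the paths \cite{FT}. The scheduling thus determines both the sampling time and the number of zeros of this filter. The zeros move when links fail, and they can cancel unstable poles of the plant \cite{FT}.

Smarra, D'Innocenzo and Di Benedetto \cite{Smarra} study the joint design of controller, link weights and scheduling. Their problem for a given scheduling is convex when all paths have the same delay. They point out by an example that enforcing a common delay can lengthen the frame, and they select the scheduling by enumerating an exponentially large set. This suggests the following question: \emph{how short can the frame be if the network may add at most $k$ zeros to the loop, and how close to that frame can an efficient algorithm get?}

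Later work treats the control of systems with path-dependent delays \cite{Jungers}, multi-hop scheduling under deadlines \cite{Jones,Yuan}, the jitter caused by redundant paths \cite{Elattar}, and time disparity in graphs of periodic tasks \cite{Wang}. The closest models come from multi-phase clocking of circuits \cite{Li}. The case $k=0$ of our question reduces to the buffer-free case of the constraints of Aviles et al.\ \cite{Aviles1}. Aviles and Beerel \cite{Aviles2} allow a bounded accumulated imbalance, which plays the role of our $k$, and minimize the number of buffers by integer programming. We know of no approximation guarantee or hardness result for the shortest frame when $k\ge1$.

In this paper we answer the question for a given acyclic routing, with each link used once per frame and no restriction on simultaneous transmissions. Suppose that frame length $\Pi\ge2$ and delay spread $k$ are achievable, and that we accept frame length $\Pi'\ge\Pi$ and spread $k'\ge k$. We show that the design problem is polynomial if
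\begin{equation}\label{eqTheta}
\frac{\Pi'}{\Pi}\ \ge\ \theta:=1+\frac{k}{\nu(k'+1)},
\end{equation}
and NP-hard otherwise. Here $\nu=2$ if slots are assigned to links, as in \cite{Smarra}, and $\nu=1$ if they are assigned to nodes. The threshold is exact for each such choice of the four integers, including frames of two slots. We also show that bounding the number of distinct delays, which is the quantity used in \cite{Smarra}, leads to a much harder problem as soon as two delays are allowed. Finally, we obtain a constant factor approximation under interference, provided that the transmissions are partitioned into a bounded number of compatible classes.

Thresholds of this kind are known for promise satisfiability \cite{AGH,BWZ}, and they guided our approach. We borrow from \cite{AGH} the idea of rounding a linear program after moving its solution away from the value $1/2$. Our encoding of colors by a pigeonhole argument was suggested by the literals of \cite{BWZ}. The hardness proofs start from a theorem of Guruswami and Lee \cite{GL}.

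Section \ref{secModel} recalls how a scheduling determines the delays. Section \ref{secTiming} translates a bound on the spread into linear inequalities. Section \ref{secDesign} states the design problem and proves the results.

\section{Modeling of MCN delays}\label{secModel}

We consider the network from the controller to the actuator; the network from the sensor to the controller is treated in the same way. Let $G=(V,E)$ be a directed acyclic graph with $n=|E|$ links, a controller node $v_c$ and an actuator node $v_u\ne v_c$. A \emph{path} of $G$ is a directed path from $v_c$ to $v_u$. The set $E$ consists of the links selected by the routing, and every node and link lies on a path.

\begin{definition}
A \emph{link scheduling} of period (or frame length) $\Pi$ is a map $\sigma:E\to\{1,\dots,\Pi\}$, which gives the slot of each link in every frame. It is a \emph{node scheduling} if links that leave the same node have the same slot. The \emph{delay} of a path $\rho=e_1,\dots,e_p$ is
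\[
\delta(\rho)=1+\big|\{i:\sigma(e_{i+1})\le\sigma(e_i)\}\big|.
\]
We denote by $\mathbf D$ the set of path delays, and call $\max\mathbf D-\min\mathbf D$ the \emph{spread} of $\sigma$.
\end{definition}

This is the semantics of \cite{FT,Smarra}: data are held until the next frame unless the next link has a strictly later slot. As in Definition 1 of \cite{Smarra}, any set of links may share a slot. Interference is considered in Section \ref{secInterference}. We treat both kinds of scheduling together, with $\nu=2$ for link scheduling and $\nu=1$ for node scheduling.

The transfer function of the network is $\sum_{d\in\mathbf D}\gamma(d)z^{-d}$, where $\gamma(d)$ is the total weight of the paths with delay $d$. For positive link weights, the number of its zeros equals the spread.

A \emph{$(\Pi,k)$-scheduling} is a scheduling of period $\Pi$ and spread at most $k$. We write $\Pi_k$ for the least period for which one exists. Idle slots do not change the delays, so every larger period is achievable too. Transmitting in topological order gives $\mathbf D=\{1\}$, hence $\Pi_k\le n$.

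\begin{example}
The graph of Example 1 in \cite{Smarra} has $v_c=v_1$ and $v_u=v_7$. Each path visits one of $v_2,v_3,v_4$, and then possibly one of $v_5,v_6$. That example obtains $\mathbf D=\{1\}$ with three slots, and $\mathbf D=\{1,2\}$ with two slots, used by $\{v_1,v_5,v_6\}$ and $\{v_2,v_3,v_4\}$ in this order. Exchanging the two slots gives $\mathbf D=\{2\}$. A single slot gives $\mathbf D=\{2,3\}$. Hence $\Pi_0=2$ and $\Pi_1=1$.
\end{example}

\begin{example}
Let $G$ consist of the link $(v_c,v_u)$ and of a second path with $n-1\ge2$ links. The first path has delay $1$, and the least possible delay of the second is $\lceil (n-1)/\Pi\rceil$. Hence $\Pi_k=\lceil (n-1)/(k+1)\rceil$. In contrast, $|\mathbf D|\le 2$ holds for every period.
\end{example}

\section{Timing model of transmissions}\label{secTiming}

We associate to $G$ an acyclic \emph{transmission graph} $H$, with a source $s$ and a sink $t$. We speak of vertices and arcs in $H$, and of nodes and links in $G$.

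\textbf{Link scheduling:} Add to $G$ a fictitious link $s$ entering $v_c$ and a fictitious link $t$ leaving $v_u$. The vertices of $H$ are the links, and $(e,f)$ is an arc if $e$ enters the node that $f$ leaves.

\textbf{Node scheduling:} Let $H$ be $G$ with a new vertex $s$ and a new arc $(s,v_c)$, and let $t=v_u$.

In both cases a scheduling is an arbitrary assignment of slots to the vertices other than $s,t$, which we call \emph{transmissions}. The paths of $G$ correspond to the directed paths from $s$ to $t$.

For a function $\varphi$ on the vertices and an arc $a=(e,f)$, let $\partial\varphi(a)=\varphi(f)-\varphi(e)$. Set $\sigma(s)=\Pi$ and $\sigma(t)=1$. The \emph{wait} $w(a)$ is the integer in $[1,\Pi]$ congruent to $\partial\sigma(a)$ modulo $\Pi$. On a path $\rho$ from $s$ to $t$, exactly $\delta(\rho)+1$ arcs have $\partial\sigma\le0$, and the values of $\partial\sigma$ add up to $1-\Pi$. Therefore
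\begin{equation}\label{eqWait}
\sum_{a\in\rho}w(a)=\delta(\rho)\,\Pi+1 .
\end{equation}

\begin{definition}
A \emph{$(\Pi,k,D)$-timing} is a pair of integer functions $b$ (time) and $\ell$ (level) on the vertices of $H$ with
\[
b(s)=\ell(s)=0,\qquad b(t)=D\Pi+1,\qquad \ell(t)=k,
\]
such that on every arc
\begin{equation}\label{eqTiming}
\partial\ell\ge0,\qquad 1\le\partial b\le\Pi(1+\partial\ell).
\end{equation}
\end{definition}

\begin{lemma}\label{lemTiming}
A scheduling of period $\Pi$ with $\mathbf D\subseteq[D-k,D]$ exists if and only if a $(\Pi,k,D)$-timing exists. Each can be computed from the other in polynomial time. Given a timing, the scheduling $\sigma\equiv b\pmod\Pi$ has delays
\begin{equation}\label{eqDelay}
\delta(\rho)=D-\sum_{a\in\rho}\Big\lfloor\frac{\partial b(a)-1}{\Pi}\Big\rfloor .
\end{equation}
\end{lemma}
\begin{proof}
Given a timing, $w=\partial b-\Pi\lfloor(\partial b-1)/\Pi\rfloor$ on each arc, so \eqref{eqDelay} follows from \eqref{eqWait}. Each term of the sum lies in $[0,\partial\ell(a)]$, hence the sum lies in $[0,k]$.

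Conversely, given the scheduling and a vertex $e\ne t$, let $b(e)$ and $\underline b(e)$ be the largest and the smallest total wait of a directed path from $s$ to $e$. Set $b(t)=D\Pi+1$ and $\underline b(t)=(D-k)\Pi+1$. Both functions are congruent to $\sigma$, so $\ell=(b-\underline b)/\Pi$ is an integer. On every arc we have $\partial\underline b\le w\le\partial b$, where we use \eqref{eqWait} for the arcs entering $t$. Thus $\partial\ell\ge0$, $\partial b\ge1$, and $\partial b=\partial\underline b+\Pi\,\partial\ell\le\Pi(1+\partial\ell)$.
\end{proof}

\begin{remark}\label{remZero}
Once the levels are fixed, the conditions on $b$ are difference constraints, which the Bellman--Ford algorithm solves in integers. For $k=0$ all levels vanish, and \eqref{eqTiming} becomes the constraint $1\le\partial b\le\Pi$ of \cite{Aviles1}. Trying all $\Pi,D\le n$ gives $\Pi_0$ in polynomial time. Likewise, for each period we can list the at most $n$ pure delays that the network can realize. The single delay case of \cite{Smarra} therefore needs no enumeration of schedulings when the routing is given.
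\end{remark}

For $k\ge1$ the difficulty is the choice of the levels. We test such a choice by counting steps on walks, as in Minty's coloring theorem \cite{Minty}. A \emph{walk} in $H$ may traverse arcs forward or backward. A \emph{run} is a maximal sequence of consecutive forward steps, taken cyclically if the walk is closed. For a given walk, $F$ and $M$ denote the numbers of forward and backward steps, and $J_\varphi$ is the sum of $\partial\varphi$ over the forward steps. The next lemma explains the role of $\nu$.

\begin{lemma}\label{lemWalk}
Let $\ell$ be an integer function with $\ell(s)=0$, $\ell(t)=k$ and $\partial\ell\ge0$. Call $\Pi(F+J_\ell)-M$ the cost of a walk. Suppose that every walk whose runs all have at least $\nu$ steps has cost at least
\begin{itemize}
\item[(a)] $0$, if it is closed;
\item[(b)] $-D\Pi-1$, if it goes from $t$ to $s$;
\item[(c)] $D\Pi+1$, if it goes from $s$ to $t$.
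\end{itemize}
Then $\ell$ is the level of a $(\Pi,k,D)$-timing.
\end{lemma}
\begin{proof}
A system of difference constraints is feasible if its constraint graph has no negative simple cycle. Here that graph consists of the forward steps, of cost $\Pi(1+\partial\ell)$, the backward steps, of cost $-1$, and two arcs that impose $b(t)-b(s)=D\Pi+1$. Hence, if $b$ does not exist, some walk violates (a), (b) or (c). For $\nu=1$ we are done.

For $\nu=2$, take a violating walk with the fewest steps, and suppose that one of its runs is a single arc $(e,f)$. Traversing an arc forward and back has nonnegative cost. So the walk is not a closed walk of two steps, and by minimality no step is immediately reversed.

If the walk is open and $(e,f)$ is its first step, then $e=s$. Since $f\ne t$ and $s$ is the only predecessor of $f$, the step is immediately reversed, which we have excluded. By symmetry $(e,f)$ is not the last step of an open walk.

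The walk thus visits $f',e,f,e'$ in this order, where $(e,f')$ and $(e',f)$ are arcs. The links $e,e'$ enter, and the links $f,f'$ leave, one and the same node. Hence $(e',f')$ is an arc. The three steps cost at least $\Pi-2\ge-1$. Replacing them by the backward step from $f'$ to $e'$ gives a shorter violating walk. So all runs have at least two steps, contrary to the hypothesis.
\end{proof}

\section{Frame design problem}\label{secDesign}

\begin{problem}\label{prob}
Let $1\le\Pi\le\Pi'$ and $0\le k\le k'$ be integers. Given a graph $G$ that admits a $(\Pi,k)$-scheduling, which is not supplied, find a $(\Pi',k')$-scheduling.
\end{problem}

\begin{theorem}\label{thMain}
Let $\theta$ be as in \eqref{eqTheta}. Problem \ref{prob} is solvable in polynomial time if $\Pi=1$ or $\Pi'\ge\theta\Pi$. For every other fixed choice of $\Pi,\Pi',k,k'$ it is NP-hard, even if the length of the paths of $G$ is bounded by a constant that depends only on this choice.
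\end{theorem}

For $\Pi=1$ there is only one scheduling. For $k=0$ we have $\theta=1$, and Remark \ref{remZero} applies. The remaining cases are Propositions \ref{propAlg} and \ref{propHard} below.

\subsection{Scheduling design above the threshold}

We use a linear relaxation of the timings that keeps track of rounding modulo $\Pi$. The system $\mathrm{LP}(D)$ has real variables $\ell(e)$ and $y(e,r)$, for all vertices $e$ and all $r\in\mathbb Z$. We impose $y(e,r+\Pi)=y(e,r)+1$, so only $\Pi$ values of $r$ are needed. The boundary conditions are $\ell(s)=0$, $\ell(t)=k$ and
\[
y(s,r)=\Big\lceil\frac r\Pi\Big\rceil,\qquad
y(t,r)=D+\Big\lceil\frac{r+1}\Pi\Big\rceil .
\]
For every arc $a=(e,f)$ and every $r$ we require $\partial\ell(a)\ge0$ and
\begin{equation}\label{eqLP}
y(e,r+1)\le y(f,r)\le y(e,r)+1+\partial\ell(a).
\end{equation}
A $(\Pi,k,D)$-timing yields a solution, with $y(e,r)=\lceil(b(e)+r)/\Pi\rceil$.

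\begin{lemma}\label{lemLP}
Given a solution of $\mathrm{LP}(D)$ and a walk, let $S=F+J_\ell$. Then
\begin{itemize}
\item[(a)] $M\le\Pi S$, if the walk is closed;
\item[(b)] $M-1\le\Pi(D+S)$, if it goes from $t$ to $s$;
\item[(c)] $D+\lceil (M+1)/\Pi\rceil\le S$, if it goes from $s$ to $t$.
\end{itemize}
\end{lemma}
\begin{proof}
Applying \eqref{eqLP} along a walk from $e$ to $f$ gives $y(f,r+M)\le y(e,r)+S$. For (a), traverse the walk $\Pi$ times. For (b) take $r=-1$, and for (c) take $r=0$.
\end{proof}

\begin{proposition}\label{propAlg}
Let $1\le k\le k'$ and $\Pi'\ge\theta\Pi$. There is an algorithm that either returns a $(\Pi',k')$-scheduling or correctly reports that no $(\Pi,k)$-scheduling exists. It runs in polynomial time, even if the four parameters are part of the input.
\end{proposition}
\begin{proof}
If $\Pi\ge n$ we transmit in topological order. Otherwise we try $D=1,\dots,n$ in turn.

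\emph{Step 1: relaxation.} Compute a solution of $\mathrm{LP}(D)$, and discard $D$ if there is none.

If $k=k'=1$, we also arrange that $\ell(e)\ne1/2$ for all $e$. For each vertex $e$, compute a solution $z_e$ with $\ell(e)=0$ or $\ell(e)=1$, and discard $D$ if neither exists. While the current solution $z$ has a vertex $e$ of level $1/2$, replace $z$ by $(1-\mu)z+\mu z_e$. Choose $\mu\in\{1/n',2/n',\dots,1\}$, where $n'$ is the number of vertices, so that no new level becomes $1/2$. This is possible because each vertex of level different from $1/2$ excludes at most one value of $\mu$. At most $n'$ replacements are needed.

A value $D$ is discarded only if there is no $(\Pi,k,D)$-timing. If all values are discarded, Lemma \ref{lemTiming} shows that there is no $(\Pi,k)$-scheduling.

\emph{Step 2: rounding.} Let $h=k/(k'+1)<1$, so that $\theta=1+h/\nu>h$. Define
\[
m(e)=\min\{k',\lfloor\ell(e)/h\rfloor\},\qquad D'=\lceil D/\theta\rceil .
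\]
Then $m(s)=0$, $m(t)=k'$, $\partial m\ge0$, and $hm\le\ell\le h(m+1)$. We claim that $m$ is the level of a $(\Pi',k',D')$-timing. The Bellman--Ford algorithm and Lemma \ref{lemTiming} then produce the scheduling.

To apply Lemma \ref{lemWalk}, consider a walk whose runs have at least $\nu$ steps, and let $N=F+J_m$. Its cost is $\Pi'N-M$. A run from $e$ to $f$ satisfies
\begin{equation}\label{eqRun}
\ell(f)-\ell(e)\le h\big(m(f)-m(e)+1\big).
\end{equation}
There are at most $F/\nu$ runs, so
\begin{equation}\label{eqKey}
S\le F+hJ_m+\frac{hF}{\nu}=\theta N-(\theta-h)J_m\le\theta N .
\end{equation}
If the walk is closed, Lemma \ref{lemLP} gives $M\le\theta\Pi N\le\Pi'N$, which is condition (a). If it goes from $t$ to $s$, then $M-1\le\theta\Pi(D'+N)\le\Pi'(D'+N)$, which is condition (b).

Now let the walk go from $s$ to $t$, and put $A=\lceil(M+1)/\Pi\rceil\ge1$. It suffices to prove
\begin{equation}\label{eqGoal}
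A\le\theta(N-D'),
\end{equation}
since then $N>D'$ and $M+1\le\Pi A\le\Pi'(N-D')$, which is condition (c). We know that $A\le S-D$. Also $J_m\ge k'$, because backward steps do not increase $m$.

\emph{Case $k'\ge2$.} We have $(\theta-h)k'\ge\theta$. Indeed, for $\nu=1$ this reads $k'\ge1+h$, and for $\nu=2$ it reads $k'-1\ge k/2$. By \eqref{eqKey}, $A\le\theta N-\theta-D$. Since $\theta D'<D+\theta$, we obtain \eqref{eqGoal}.

\emph{Case $k=k'=1$, $\nu=1$.} Here $\theta=3/2$ and $3D'\le2D+2$. By \eqref{eqKey}, $A\le\theta N-1-D\le\theta(N-D')$.

\emph{Case $k=k'=1$, $\nu=2$.} Here $\theta=5/4$ and $5D'\le4D+4$. If $M=0$, then $A=1$ and $N=S\ge D+1\ge D'+1$, so \eqref{eqGoal} holds.

If $M>0$, the walk has at least two runs, because it begins and ends with forward steps. Hence either $J_m\ge2$, or $m$ is constant on some run. On such a run \eqref{eqRun} is strict, because no level equals $1/2$. In both cases \eqref{eqKey} gives $4S<5N-3$. Since $A+D\le S$ and $A+D$ is an integer, $4(A+D)\le5N-4$. Therefore $4A\le5N-(4D+4)\le5(N-D')$, which is \eqref{eqGoal}.
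\end{proof}

\begin{remark}
The algorithm also controls the latency. If some $(\Pi,k)$-scheduling has maximum delay $D$, then the returned scheduling has maximum delay at most $\lceil D/\theta\rceil$. When $\Pi'=\theta\Pi$, the latency of the slowest path thus grows by less than one frame.
\end{remark}

\subsection{Hardness below the threshold}

We use the following special case of the main theorem of \cite{GL}.

\begin{theorem}[Guruswami and Lee]\label{thGL}
Fix integers $q,Q\ge2$. Given a hypergraph $(X,\mathcal Y)$ whose hyperedges have $qQ$ elements, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item \emph{Yes:} $X$ has a $q$-coloring in which every hyperedge contains every color at least $Q-1$ times.
\item \emph{No:} every $q$-coloring of $X$ has a monochromatic hyperedge.
\end{itemize}
\end{theorem}

We describe networks by \emph{skeletons}. A skeleton is an acyclic graph whose arcs have integer lengths $\lambda\ge\nu$. It has a unique source $s$ and a unique sink $t$, and $s$ has a single successor $o\ne t$. Subdividing each arc into $\lambda$ arcs gives the transmission graph $H$ of a network $G$:
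\begin{itemize}
\item For node scheduling, $G$ is $H$ without $s$.
\item For link scheduling, replace each vertex $e$ of the skeleton by a link $(e^-,e^+)$, and each arc $(e,f)$ by a chain of $\lambda-1\ge1$ links from $e^+$ to $f^-$. The links $s$ and $t$ are the fictitious ones.
\end{itemize}
A timing of $H$ satisfies, on every arc of the skeleton,
\begin{equation}\label{eqSkel}
\partial\ell\ge0,\qquad\lambda\le\partial b\le\Pi(\lambda+\partial\ell).
\end{equation}
Conversely, integer functions on the skeleton that satisfy \eqref{eqSkel} and the boundary conditions extend to a timing. To see this, place the whole increase of $\ell$ on the first of the $\lambda$ arcs, and split $\partial b$ into $\lambda$ integers that obey \eqref{eqTiming}.

\begin{proposition}\label{propHard}
Fix $1\le k\le k'$ and $2\le\Pi\le\Pi'<\theta\Pi$. It is NP-hard to distinguish graphs that admit a $(\Pi,k)$-scheduling from graphs that admit no $(\Pi',k')$-scheduling, even among graphs whose path length is bounded in terms of $\Pi,\Pi',k,k'$.
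\end{proposition}
\begin{proof}
The idea is to represent each element of a hypergraph by a chain of $k'+1$ stages. The level must stay constant on one stage, which defines a color. A cycle through the $i$-th stages of a hyperedge prevents all its elements from taking color $i$.

Let $q=k'+1$ and, for an integer $Q\ge2$, let
\[
L=qQ(Q+1),\quad g=Q(Q-1)k,\quad\Lambda=\Pi(\nu L+g).
\]
As $Q\to\infty$, the ratio $(\nu L+g)/(\nu L+qQk')$ tends to $\theta$. We can therefore fix $Q$ such that
\begin{equation}\label{eqGap}
\Lambda>\Pi'(\nu L+qQk').
\end{equation}
Take an instance of Theorem \ref{thGL}, and delete the elements that lie in no hyperedge.

\emph{Construction.} The skeleton has vertices $s,o,t$, and vertices $x_1,\dots,x_{q-1}$ for each $x\in X$. We write $x_0=o$ and $x_q=t$. For each $Y\in\mathcal Y$ and $i\in\{1,\dots,q\}$ we add a \emph{ring} $(Y,i)$. It has new vertices $\alpha_j,\beta_j$, $1\le j\le L$, with $\beta_{L+1}=\beta_1$, and the following arcs:
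\begin{itemize}
\item \emph{short arcs} $(\alpha_j,\beta_j)$, of length $\nu$;
\item \emph{connecting arcs} $(\alpha_j,\beta_{j+1})$, of length $\nu$ for $j<L$ and of length $\Lambda-\nu(L-1)$ for $j=L$.
\end{itemize}
The connecting arcs have total length $\Lambda$. For any function $b$,
\begin{equation}\label{eqRing}
\sum_{\text{short}}\partial b=\sum_{\text{connecting}}\partial b .
\end{equation}
Conversely, since a ring is an undirected cycle, any differences that satisfy \eqref{eqRing} come from a function $b$ on the ring.

Split the indices of the ring into $qQ$ groups of $Q+1$ consecutive indices, one group for each $x\in Y$. The first $Q$ indices $j$ of the group are \emph{owned} by $x$, and receive the \emph{anchor arcs} $(x_{i-1},\alpha_j)$ and $(\beta_j,x_i)$. The last index $j$ is a \emph{separator}, and receives the anchor arcs $(o,\alpha_j)$ and $(\beta_j,t)$. We also add the anchor arc $(s,o)$.

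Let $B=4\Lambda$. Define $\tau(s)=0$, $\tau(x_i)=(2i+1)B$ for $0\le i\le q$, and $\tau=2iB$ on each ring $(Y,i)$. Every anchor arc has $\partial\tau\ge B$, and we give it the length $\partial\tau-\Lambda$.

Anchor arcs increase $\tau$, and the other arcs go from an $\alpha$ to a $\beta$ in the same ring. Hence the graph is acyclic. Its only source is $s$ and its only sink is $t$. Its paths have at most $3q+1$ arcs, and all arc lengths are bounded. So $G$ has size $O(|\mathcal Y|)$ and bounded path length.

\emph{Yes case.} Let $c:X\to\{0,\dots,q-1\}$ be the coloring. Set $\ell(s)=0$ and
\begin{equation}\label{eqLevels}
\ell(x_i)=\Big\lfloor\frac{ik+c(x)}{q}\Big\rfloor ,\qquad 0\le i\le q.
\end{equation}
This gives $\ell(o)=0$ and $\ell(t)=k$ for every $x$. Give each ring vertex the level of the other end of its anchor arc. Then $\partial\ell\ge0$ on anchor arcs and short arcs. The same holds on a connecting arc, because either its two indices have the same owner, or one is a separator, in which case the arc starts at level $0$ or ends at level $k$.

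Since $k<q$, the difference $\ell(x_i)-\ell(x_{i-1})$ is $0$ or $1$. By the identity $\sum_{c=0}^{q-1}\lfloor(p+c)/q\rfloor=p$, valid for integer $p$, it equals $1$ for exactly $k$ of the $q$ colors. Hence every ring has at least $Q(Q-1)k=g$ owned short arcs with $\partial\ell=1$. Select $g$ of them.

Set $\partial b=\Pi(\nu+1)$ on the selected arcs, $\partial b=\Pi\nu$ on the other short arcs, and $\partial b=\lambda$ on the connecting arcs. These values satisfy \eqref{eqSkel}, and both sides of \eqref{eqRing} equal $\Lambda$. Normalizing $b(\beta_1)=\tau(\beta_1)$, we get $|b-\tau|\le\Lambda$ on the ring.

Outside the rings set $b=\tau$, except that $b(t)=\tau(t)+1$. Since $\Pi$ divides $B$, we have $b(t)=D\Pi+1$ for an integer $D$. An anchor arc has at most one end in a ring, so
\[
\lambda=\partial\tau-\Lambda\le\partial b\le\partial\tau+\Lambda+1\le2\lambda\le\Pi\lambda .
\]
Thus \eqref{eqSkel} holds on all arcs, and $G$ has a $(\Pi,k)$-scheduling.

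\emph{No case.} Suppose that $G$ has a $(\Pi',k')$-scheduling, and let $(b,\ell)$ be the timing given by Lemma \ref{lemTiming}. For each $x$, the vertices $x_0,\dots,x_q$ lie on a directed path, so
\[
0\le\ell(x_0)\le\dots\le\ell(x_q)\le q-1 .
\]
Hence $\ell(x_{i-1})=\ell(x_i)$ for some $i\in\{1,\dots,q\}$, and we give $x$ such an $i$ as its color. Some hyperedge $Y$ is monochromatic, say of color $i$. In the ring $(Y,i)$, all owned short arcs have $\partial\ell=0$, and the short arcs of the $qQ$ separators have $\partial\ell\le k'$. Now \eqref{eqSkel} and \eqref{eqRing} give $\Lambda\le\Pi'(\nu L+qQk')$, which contradicts \eqref{eqGap}.
\end{proof}

The spread of a given scheduling is found by shortest and longest path computations in $H$. An algorithm for Problem \ref{prob} would therefore distinguish the two cases of Proposition \ref{propHard}. Theorem \ref{thMain} follows.

\begin{corollary}\label{corApprox}
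Fix $k\ge1$, and let $\theta_k=1+k/(\nu(k+1))$.
\begin{itemize}
\item[(i)] A scheduling of spread at most $k$ and period at most $\lceil\theta_k\Pi_k\rceil$ can be computed in polynomial time.
\item[(ii)] For all constants $c_1<\theta_k$ and $c_2$, it is NP-hard to compute one of period at most $c_1\Pi_k+c_2$.
\item[(iii)] For each fixed period $\Pi\ge2$, it is NP-hard to approximate the least spread within any constant factor.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), run the algorithm with $k'=k$ and $\Pi'=\lceil\theta_k\Pi\rceil$ for $\Pi=1,2,\dots$, until it succeeds. For (ii), we may assume $c_1\ge1$ and $c_2\ge0$. Apply Proposition \ref{propHard} with $k'=k$, a large fixed $\Pi$, and $\Pi'=\lfloor c_1\Pi+c_2\rfloor<\theta_k\Pi$. For (iii), apply it with $\Pi'=\Pi$, $k=1$ and arbitrary $k'$.
\end{proof}

\begin{example}
Consider link scheduling with at most one network zero, so that $\theta_1=5/4$. If a frame of $2$, $3$ or $4$ slots is achievable, then finding it is NP-hard, while one extra slot makes the problem polynomial. For frames of $5$ to $8$ slots, the problem is NP-hard with one extra slot and polynomial with two. As $k$ grows, $\theta_k$ increases to $3/2$ for link scheduling and to $2$ for node scheduling.
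\end{example}

\subsection{Bounding the number of distinct delays}

The conditions in \cite{Smarra} are expressed in terms of $|\mathbf D|$. For $|\mathbf D|=1$ the shortest frame is given by Remark \ref{remZero}. For any larger fixed bound, an efficient algorithm can guarantee little more than the trivial frame of $n$ slots, unless P${}={}$NP.

\begin{theorem}\label{thCount}
Fix $q\ge2$ and $\varepsilon>0$. For both kinds of scheduling, it is NP-hard to approximate within a factor $n^{1-\varepsilon}$ the least period of a scheduling with $|\mathbf D|\le q$.
\end{theorem}
\begin{proof}
We use the construction of Proposition \ref{propHard} with $Q=2$, $\Pi=2$ and $k=q-1$, modified as follows. A ring $(Y,i)$ has $L=2q$ indices, one owned by each $x\in Y$, and no separators. We set $\Lambda=2(\nu L+K)$, where $K\ge1$ is an integer chosen below. Then $n=O(K|\mathcal Y|)$.

\emph{Yes case.} For $k=q-1$ the level \eqref{eqLevels} lies in $\{i-1,i\}$. Hence $\ell(x_{i-1})\le\ell(x'_i)$ for all $x,x'\in X$, and the connecting arcs have $\partial\ell\ge0$ without separators. Multiply all levels by $K$. Every hyperedge contains every color, so in each ring we can select one short arc with $\partial\ell=K$. Give it $\partial b=2(\nu+K)$, and define the rest of $b$ as before.

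We extend these functions to a $(2,kK,D)$-timing of $H$. The first arc in the subdivision of each selected arc receives $\partial b=2(1+K)$, and all other arcs receive $\partial b\in\{1,2\}$. By \eqref{eqDelay}, every delay lies in $[D-kK,D]$ and is congruent to $D$ modulo $K$. So period $2$ is achievable with $|\mathbf D|\le q$.

\emph{No case.} Take a scheduling of any period $\Pi'$ with $|\mathbf D|\le q$. Let $T(e)$ be the set of total waits of the directed paths from $s$ to $e$. Put $\ell(e)=|T(e)|-1$ and $b(e)=\max T(e)$. By \eqref{eqWait}, $\ell(t)\le q-1$.

For an arc $a=(e,f)$ of $H$ we have $T(e)+w(a)\subseteq T(f)$. Thus $\partial\ell(a)\ge0$ and $\partial b(a)\ge1$. If $\partial\ell(a)=0$, the two sets are equal, and $\partial b(a)=w(a)\le\Pi'$. The coloring argument of Proposition \ref{propHard} gives a ring in which all short arcs have $\partial\ell=0$. By \eqref{eqRing}, $\Lambda\le\Pi'\nu L$, and hence $\Pi'>K/(2q)$.

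Finally, take $K=|\mathcal Y|^p$, where the integer $p$ satisfies $p>(p+1)(1-\varepsilon)$. The reduction is polynomial, and $K/(2q)>2n^{1-\varepsilon}$ for all large $|\mathcal Y|$.
\end{proof}

\subsection{Interference constraints}\label{secInterference}

The hardness results carry over to any interference model that includes unrestricted transmissions as a special case. The algorithm extends as follows. Suppose that we are given a partition of the transmissions into $\chi$ classes, such that the members of each class may share a slot.

\begin{proposition}\label{propInt}
From a $(\Pi,k)$-scheduling one can compute in polynomial time a $(\chi(2\Pi+1),k)$-scheduling in which each slot is used by at most one class.
\end{proposition}
\begin{proof}
Let $(b,\ell)$ be a $(\Pi,k,D)$-timing, with $D\ge1$. Put
\[
P=2\Pi+1,\quad D'=\lceil D/2\rceil,\quad\xi=\frac{D'P+1}{D\Pi+1}.
\]
From $D/2\le D'\le(D+1)/2$ we get $1\le\xi\le2$. Hence $b'=\lfloor\xi b\rfloor$ satisfies $b'(t)=D'P+1$ and
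\[
1\le\partial b'\le2\Pi(1+\partial\ell)\le P(1+\partial\ell)-1 .
\]
Let $c(e)\in\{0,\dots,\chi-1\}$ be the class of $e$, with $c(s)=0$ and $c(t)=\chi-1$. Since $|\partial c|\le\chi-1$, the pair $(\chi b'-c,\ell)$ is a $(\chi P,k,D')$-timing. In the scheduling of Lemma \ref{lemTiming} the slot of $e$ is congruent to $-c(e)$ modulo $\chi$, so the slot determines the class.
\end{proof}

An interference-free scheduling of spread at most $k$ has period at least $\Pi_k$, and $\lceil\theta_k\Pi_k\rceil\le2\Pi_k$. Remark \ref{remZero}, Corollary \ref{corApprox} and Proposition \ref{propInt} therefore approximate the least such period within a factor $5\chi$.

\section{Conclusions}\label{secConclusions}

For a given acyclic routing and unrestricted simultaneous transmissions, we determined exactly how much the frame length and the delay spread must be relaxed for scheduling design to become polynomial, assuming P${}\ne{}$NP. A bound on the spread, and hence on the number of network zeros, allows a link scheduling whose frame is within a factor $3/2$ of the optimum, up to rounding. A fixed bound of two or more on the number of distinct delays allows no comparable guarantee. The spread is therefore the more tractable of the two specifications for co-design. The exact threshold under specific interference models, and the case $k'<k$, remain open.

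\end{document}
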